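# Idle Agents Accelerate Nash Equilibrium Seeking in Consistency-Constrained Multi-Coalition Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coalition whose members must agree on one decision can admit an *idle* agent, whose cost is zero and whose state enters no cost, without changing the game. We ask whether idle agents can speed up the Nash equilibrium (NE) seeking law of Zhou, Lv, Wen, Lü and Zheng, and which coalitions need them. Let $\kappa$ be the condition number, and let coalition $i$ have $m_i$ idle agents. The best time constant obtainable with the unchanged law is
$$\kappa^{\,1+\frac1{2L+1}+o(1)},\qquad L=\min_{|S|\ge2}\left\lfloor\frac{2\sum_{i\in S}m_i}{|S|-1}\right\rfloor,$$
where $S$ ranges over sets of coalitions. The upper bound holds globally, for nonlinear costs, on every admissible directed network. The lower bound covers all mixing weights and step sizes, provided each coalition has at least two original members and the estimator gains are generic. In particular, different coalitions can pool the effect of their idle agents. One coalition can do without any, but if two do, the exponent is 2.

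## I. Introduction

Zhou et al. [1] study coalitions whose members minimize the sum of their costs while agreeing on a common state. Their algorithm combines push–pull gradient tracking [2] inside each coalition with a leader-following estimator of the global state. Because of the agreement constraint, membership has an unusual role. An idle member adds neither a decision nor a cost, so it leaves the NE unchanged. It does change the dynamics, since it holds a copy of the decision and part of the tracked gradient. This paper determines how much can be gained from that.

Linear convergence in multi-coalition games is established in [1], [3]–[5]. On a fixed network, the constants in [1, Theorem 1] give a time constant $O(\kappa^3)$. The best bound we know for related consensus-based laws is $O(\kappa^2)$, due to Tatarenko and Nedić [6]. It concerns individual players on undirected graphs and needs only restricted strong monotonicity. With full information the optimal order is $\kappa$; see [7].

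The closest mechanism to ours is the Heavy Anchor dynamics of Gadjov and Pavel [8], which stabilizes monotone games by pulling each action toward a filtered copy of itself. Derivative action [9] is an earlier relative. We also borrow the use of monotonicity at many time lags [10], [7], and geometrically spaced time scales, which are classical in rational approximation [11].

The contributions are as follows.

(i) Idle agents bring the unchanged law of [1] below $\kappa^2$. One idle agent in every coalition but one gives $\kappa^{6/5+o(1)}$.

(ii) Coalitions can divide the necessary time scales among themselves, even when costs are nonlinear. The proof uses the fact that a single real coordinate cannot oscillate while its energy stays nearly constant.

(iii) A matching lower bound gives the exact exponent for every allocation $(m_1,\dots,m_N)$. Without idle agents, it shows that no $\kappa$-dependent choice of weights improves the exponent 2.

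Section II formulates the problem, Section III gives the design, and Section IV proves the two bounds. Section V discusses consequences and Section VI concludes. Three lemmas are proved in the Appendix.

**Notation.** The Euclidean norm is $|\cdot|$, and $t_+=\max(t,0)$. The symbol $z$ denotes both the forward shift and the transform variable. We put $s=z-1$, $D_j=1-z^{-j}$ and $D=D_1$. Constants in $\lesssim$ and $\asymp$ do not depend on $\kappa$, the game or the time horizon. Limits are taken as $\kappa\to\infty$.

## II. Problem Formulation

There are $N\ge2$ coalitions. Coalition $i$ has a set $\mathcal V_i$ of $n_i$ original agents. Agent $b$ has a state $x_b\in\mathbb R$ and a cost $f_b$, which may depend on the states of all original agents. Let $\mathcal Q_i(y)$ be the derivative in $y_i$ of
$$\sum_{b\in\mathcal V_i}f_b(y_1\mathbf 1,\dots,y_N\mathbf 1).$$

**Assumption 1.** The communication digraph and its subgraph on each coalition are strongly connected.

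**Assumption 2.** Each $f_b$ is $C^2$, has a $1$-Lipschitz gradient, and is convex in the states of its own coalition. The map $\mathcal Q$ is strongly monotone with constant $\mu=1/\kappa$.

At the unique NE $x^*$, the members of coalition $i$ have state $y_i^*$, where $\mathcal Q(y^*)=0$. Joint convexity in all states is assumed in [1], but the convergence proof there does not use it, and we do not impose it.

Coalition $i$ now admits $m_i$ idle agents, with any new links for which Assumption 1 still holds. All agents run the reduced-order law of [1]:
$$\begin{aligned}
x_i(k+1)&=R_ix_i(k)-h_i\phi_i(k),\\
\phi_i(k+1)&=C_i\phi_i(k)+g_i(k+1)-g_i(k),\qquad \phi_i(0)=g_i(0),\\
\xi^a(k+1)&=\mathcal M_a\xi^a(k)+(I-\mathcal M_a)\mathbf 1\,x_a(k).
\end{aligned}\tag{1}$$
Here $h_i=\alpha/(n_i+m_i)$. The matrix $R_i$ is row stochastic and $C_i$ is column stochastic, with positive entries exactly on the coalition's links and the diagonal. The entry $\xi_b^a$ is agent $b$'s estimate of $x_a$. The vector $g_i$ has entries
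$$g_b=\sum_{a\in\mathcal V_i}\frac{\partial f_b}{\partial x_a}(\xi_b),$$
which vanish for idle agents.

The estimator matrix is $\mathcal M_a=I-\operatorname{diag}(\gamma^a)^{-1}\mathcal L_a$. Here $\mathcal L_a$ is the graph Laplacian plus the diagonal indicator of the out-neighbors of $a$, and $\gamma^a_b>(\mathcal L_a)_{bb}$. This matrix is nonnegative and has spectral radius below one [1, Section IV-B]. The transfer function $E_{ba}$ from $x_a$ to $\xi^a_b$ is positive for $z>1$, and
$$E_{ba}=1-\tau_{ba}s+O(s^2),\qquad \tau_{ba}=(\mathcal L_a^{-1}\gamma^a)_b.\tag{2}$$
For each of the finitely many enlarged graphs, the gains $\gamma$ are fixed independently of $\kappa$.

**Definition 1.** A *design* consists of an enlarged graph, all matrices $R_i,C_i$, and $\alpha>0$. It may depend on $\kappa$. Its *time constant* is the infimum of those $T$ for which the original agents satisfy $|x(k)-x^*|=O(e^{-k/T})$, for every game obeying Assumption 2 and all $x(0),\xi(0)$. The infimum over designs is $T^*(\kappa)$.

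The next assumption is used only for the lower bound.

**Assumption 3.** In every enlarged graph, for every two coalitions, there are original agents $b,b'$ in one and $a,a'$ in the other such that
$$\tau_\times:=\tau_{ba}+\tau_{b'a'}-\tau_{ba'}-\tau_{b'a}\ne0.$$

**Remark 1.** If all $n_i\ge2$, this excludes only finitely many hyperplanes of gains. Indeed, $\tau_\times$ is linear in $(\gamma^a,\gamma^{a'})$. For $a\ne a'$ and $b\ne b'$ it is not identically zero, because distinct rows of $\mathcal L_a^{-1}$ differ.

## III. Distributed NE Seeking with Idle Agents

Let $L$ be as in the abstract. Equivalently, $L$ is the largest integer such that
$$\sum_{i=1}^N(L-2m_i)_+\le L.\tag{3}$$
Choose pairwise disjoint sets $O_i\subseteq\{1,\dots,L\}$ with $|O_i|=(L-2m_i)_+$. Give coalition $i$ fixed, distinct real *levels* $\ell_{i1},\dots,\ell_{i,2m_i}\in[1,L+1]$ that include every element of $\{1,\dots,L\}\setminus O_i$. Each integer level from $1$ to $L$ is then missing from at most one coalition. Set
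$$K=(\log\kappa)^9,\qquad A=(K\kappa)^{\frac1{2L+1}},\qquad \alpha=\frac1{KA},\qquad \lambda_{il}=A^{-2\ell_{il}}.\tag{4}$$

Fix any admissible weights $R_i^0,C_i^0$ on the original network. Let $u_i$ be the left Perron vector of $R_i^0$ and $v_i$ the right Perron vector of $C_i^0$, each with sum one. Put $d_i=u_i^{\rm T}v_i$ and $p_i=d_i/(4m_i+4)$.

Link each idle agent $r=1,\dots,m_i$ in both directions to the first member of its coalition, called the *host*. Use the following weights.

| Link | Entry of $R_i$ | Entry of $C_i$ |
|---|---|---|
| host to idle agent $r$ | $\lambda_{ir}$ | $p_i\lambda_{i,m_i+r}/v_{i1}$ |
| idle agent $r$ to host | $p_i\lambda_{ir}/u_{i1}$ | $\lambda_{i,m_i+r}$ |

Keep the other off-diagonal weights and adjust the diagonals to restore stochasticity. This is admissible for large $\kappa$. Each idle agent supplies two time scales, one through its state and one through its tracker.

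## IV. Convergence Analysis

### A. Error system construction

In Sections IV-A and IV-B and Lemmas 1 and 2, signals are measured from their equilibrium values and extended by zero to $k<0$. In particular, $\mathcal Q(0)=0$.

Let $\beta=c\alpha\mu$ for a sufficiently small constant $c>0$. Note that $\lambda_{il}\ge A^{-2L-2}=\alpha\mu$. For an arbitrary finite horizon $k_0$, define
$$\|w\|^2=\sum_{k\le k_0}e^{2\beta k}|w(k)|^2,\qquad [w]=\sum_{k\le k_0}e^{2\beta k}|w(k)|.$$
We write $B$ for a quantity bounded by $\kappa^{O(1)}$ times the initial distance of $(x,\phi,\xi)$ from equilibrium, uniformly in $k_0$.

Let $y_i$ be the $u_i$-weighted mean of the original states in coalition $i$. Let $\tilde x$ collect the deviations from these means. Lemma 1 reduces (1) to
$$D\Big(y_i+\sum_{l=1}^{2m_i}p_{il}r_{il}\Big)=h_id_i\big(e_i-\mathcal Q_i(y)\big),\qquad Dr_{il}=\nu_{il}(y_i-r_{il}),\tag{5}$$
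where $p_{il}\asymp1$ and $\nu_{il}\asymp\lambda_{il}$ are positive, and
$$\|e\|+\|\tilde x\|\lesssim\|Dy\|+B.\tag{6}$$

### B. Convergence of the error system

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. For all sufficiently large $\kappa$, the design of Section III gives $|x(k)-x^*|\le Be^{-k/T}$ for the original agents, with
$$T\lesssim\kappa^{1+\frac1{2L+1}}(\log\kappa)^{18}.$$

*Proof.* Lemma 2 and (6) give
$$\|Dy\|\lesssim(\log\kappa)^{-1/8}\big(\|Dy\|+B\big).$$
All norms are finite because the horizon is finite. For large $\kappa$ we obtain $\|Dy\|\lesssim B$, and hence $\|e\|+\|\tilde x\|\lesssim B$. Lemma 2 also gives $\|y\|\lesssim\kappa B$. These bounds hold for every $k_0$, so the claim follows with $T=1/\beta\asymp KA\kappa$. ∎

### C. Optimality of the exponent

**Theorem 2.** Suppose that Assumptions 1–3 hold. Then
$$\lim_{\kappa\to\infty}\frac{\log T^*(\kappa)}{\log\kappa}=1+\frac1{2L+1}.$$

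*Proof.* Theorem 1 gives the upper bound. Suppose that a sequence of designs has time constants below $\kappa^{1+\epsilon}$, where $0<\epsilon<1/(2L+1)$. We pass to subsequences freely, so the enlarged graph may be taken as fixed.

For original agents $a,b$ of coalition $i$, put
$$G_{ab}=h_is\big[(zI-R_i)^{-1}(zI-C_i)^{-1}\big]_{ab}.$$
This is positive for $z>1$. If $x(0)=0$, the transforms of (1) satisfy $\hat x_a=-\sum_bG_{ab}\hat g_b$.

Lemma 3 provides real rational functions $\omega_{ab}$, positive for $z>1$ and bounded at infinity, such that
$$\sum_{a,b\in\mathcal V_i}s\,\omega_{ab}G_{ab}=1.\tag{7}$$
Within coalition $i$ they have a common denominator of degree $2m_i$.

*Step 1: a common pole-free annulus.* Put $t_l=-l(1+\epsilon)/(L+1)$, so that $t_l-t_{l+1}>2\epsilon$. Consider the $L+1$ disjoint sets
$$\mathcal A_0=\{|s|>\kappa^{t_1}\},\qquad \mathcal A_l=\{\kappa^{t_{l+1}}<|s|<\kappa^{t_l}\}\quad(1\le l\le L).$$
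The denominator of coalition $i$ has no zero in at least $(L+1-2m_i)_+$ of them. By maximality in (3), these numbers sum to more than $L+1$. Hence two coalitions, say 1 and 2, have all their $\omega_{ab}$ analytic in the same $\mathcal A_l$.

*Step 2: test games.* A *configuration* is a choice of $a_i,b_i\in\mathcal V_i$ for $i=1,2$. Take also $b\in\mathcal V_1$, $a\in\mathcal V_2$, and real numbers $J,J',c_1,c_2$ with $|J|,|J'|\le1/4$. Define
$$\begin{aligned}
f_{b_1}&=\tfrac\mu2x_{a_1}^2+(J-J')x_{a_1}x_{a_2}+c_1x_{a_1},\\
f_{b_2}&=\tfrac\mu2x_{a_2}^2-Jx_{a_1}x_{a_2}+c_2x_{a_2}.
\end{aligned}$$
In each other coalition, one original agent pays $\mu/2$ times its squared state. Set the remaining costs to zero, and then add $J'x_{a_1}x_a$ to $f_b$. The terms in $J'$ cancel at consensus, so Assumption 2 holds for $\kappa\ge4$.

Put
$$Z_i=\frac1{G_{a_ib_i}}+\mu E_{b_ia_i},\qquad P=\frac{Z_1Z_2}{E_{b_1a_2}E_{b_2a_1}},\qquad \Xi_{ba}=\frac{G_{a_1b}E_{ba}G_{ab_2}}{G_{a_1b_1}E_{b_1a_2}G_{a_2b_2}},$$
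regarded as functions of $s$. Starting from $x(0)=0$ and $\xi(0)=0$, we have
$$\begin{pmatrix}Z_1&E_{b_1a_2}\big(J+J'(\Xi_{ba}-1)\big)\\-JE_{b_2a_1}&Z_2\end{pmatrix}\begin{pmatrix}\hat x_{a_1}\\ \hat x_{a_2}\end{pmatrix}=-\frac zs\begin{pmatrix}c_1\\c_2\end{pmatrix}.\tag{8}$$
By the assumed rate, $s\hat x_{a_i}$ is analytic for $|z|>\exp(-\kappa^{-1-\epsilon})$. Since $c_1,c_2$ are arbitrary, the matrix in (8) is nonsingular wherever it is finite in that region, apart from $z=1$. Consequently,
$$P+J^2+JJ'(\Xi-1)\ne0\qquad(|z|\ge1,\ z\ne1)\tag{9}$$
wherever the functions $G,E$ involved are finite and nonzero.

Exchanging the two coalitions leaves $P$ unchanged and gives further functions $\Xi$ satisfying (9). Below, $\Xi$ ranges over both families. Assumption 3 supplies four of them with
$$\frac{\Xi_{ba}\Xi_{b'a'}}{\Xi_{ba'}\Xi_{b'a}}=\frac{E_{ba}E_{b'a'}}{E_{ba'}E_{b'a}}=1-\tau_\times s+O(s^2).\tag{10}$$
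The right side does not depend on the weights or the step size.

*Step 3: the positive real axis.* For $s>0$ we have $P>0$, and
$$P\le1/16\quad\Longrightarrow\quad|\Xi-1|\le8\sqrt P.\tag{11}$$
Otherwise $J=\sqrt P$ and $J'=-2J/(\Xi-1)$ would violate (9). By (10) and (11),
$$P(s)\gtrsim s^2\quad\text{for small }s>0.\tag{12}$$

Suppose that $s\to0^+$ and $P(s)\to0$ for one configuration. Taking $a=a_2$ or $b=b_1$ in (11), and using both families, shows that
$$G_{a_ib}/G_{a_ib_i}\to1,\qquad G_{ab_i}/G_{a_ib_i}\to1\qquad(a,b\in\mathcal V_i).$$
Changing one index of the configuration therefore changes $P$ by a factor $1+o(1)$. Repeating the argument, all configurations have asymptotically equal $P$, and all ratios of entries of $G$ within either coalition tend to one.

Let $P_\iota$ run over the products of two factors, one for each coalition, each factor being $\mu$ or some $s\omega_{ab}$. These functions are analytic in $\mathcal A_l$ and positive for $s>0$. By (7), every configuration satisfies
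$$P=\sum_\iota P_\iota\Theta_\iota,\tag{13}$$
where $\Theta_\iota$ is a product of boundedly many of the above ratios and factors $E^{\pm1}$. In the situation just considered, $\sum_\iota P_\iota\sim P$.

*Step 4: growth of $P$.* The nonzero functions among $G_{ab},Z_i,P,\Xi-1,P_\iota$ form a finite family of rational functions of bounded degree. Along a subsequence, $\log_\kappa|\zeta|$ converges in $[-\infty,\infty]$ for each of their zeros and poles $s=\zeta$. Call a real $t$ *regular* if it is none of these finitely many limits.

Factoring a member $F$ of the family shows that, for regular $t$,
$$F(\kappa^t\sigma)/F(\kappa^t)\to\sigma^{n(t)}\quad\text{locally uniformly on }\mathbb C\setminus\{0\}.\tag{14}$$
Here $n(t)$ counts the zeros minus the poles whose limits lie below $t$. Along a further subsequence, $\log_\kappa|F(\kappa^t)|$ converges at regular $t$. The limit is either identically infinite or a continuous piecewise linear function of slope $n(t)$. This is the usual Newton polygon construction. Let $2\varphi(t)$ be the limit for $P$ in one fixed configuration.

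By (12), $\varphi(t)\ge t$ for $t\le0$.

Next take $J=J'=0$ in (8). Since $x_{a_i}(k)\to-c_i/\mu$, the function $1/Z_i$ equals $1/\mu$ at $s=0$. It is analytic on $|s|\le\kappa^t$ for $t<-1-\epsilon$ and large $\kappa$. By the maximum principle, $|Z_i|\le\mu$ somewhere on the boundary circle. From (14) and continuity, $\varphi(t_{L+1})\le-1$. In particular, $\varphi$ is finite.

At a regular $t<0$ with $\varphi(t)<0$, the function $P$ has $n(t)\le2$. Otherwise take $J^2=P(\kappa^t)$ and $J'=0$. By (14) and Hurwitz's theorem, $P+J^2$ has a zero $\kappa^t\sigma$ with $\sigma\to e^{\mathrm i\pi/n(t)}$. Its real part is positive, contrary to (9).

Let $t^\circ$ be the first zero of $\varphi$ after $t_{L+1}$. We have shown that
$$\varphi(t)-t\ \text{ is nonincreasing on }[t_{L+1},t^\circ]\text{, with values in }[0,\epsilon].\tag{15}$$
In particular, $-\epsilon\le t^\circ\le0$.

*Step 5: Laurent expansion.* By continuity, there is a regular $t\in(t_{L+1},t^\circ)$ with
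$$t_{l+1}+2\epsilon<\varphi(t)<t_l.$$
Put $\theta=\kappa^t$ and $J_0=\sqrt{P(\theta)}$. Then $\theta\lesssim J_0\to0$. By (15), circles with $|s|\asymp\theta$ lie in $\mathcal A_l$. Expand $P_\iota$ in its Laurent series on $\mathcal A_l$, whose coefficients are real.

Choose a regular $t'\in(t_{l+1},\varphi(t)-2\epsilon)$, so that $t'<t$. Step 3 and (14) give $|P_\iota|\le\kappa^{2\varphi(t')+o(1)}$ on $|s|=\kappa^{t'}$. By Cauchy's estimates and (15), the terms of degree at most one contribute, at $|s|\asymp\theta$, at most
$$\theta\kappa^{2\varphi(t')-t'+o(1)}\le\theta\kappa^{t'+2\epsilon+o(1)}=o(J_0\theta).$$

If $l=0$, there are no terms of degree above two, since $P_\iota=O(s^2)$ at infinity. If $l\ge1$, choose a regular $t''\in(\varphi(t),t_l)$. Then $t<t''<t^\circ$, and these terms contribute at most
$$\kappa^{2\varphi(t'')+3(t-t'')+o(1)}\le\kappa^{2\varphi(t)+t-t''+o(1)}=o(J_0\theta).$$
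Thus, for real numbers $c_\iota$,
$$P_\iota(s)=c_\iota s^2+o(J_0\theta)\qquad(|s|\asymp\theta).\tag{16}$$
Evaluating at $s=\theta$ gives $|c_\iota|\theta^2\lesssim J_0^2$ and $\sum_\iota c_\iota\theta^2\sim J_0^2$.

*Step 6: an undamped oscillation.* Now let $z=e^{\mathrm i\theta}$. By (11) and (14), $|\Xi-1|\lesssim J_0$ for every $\Xi$ of every configuration. Let $\Psi$ be the largest value of $|\arg\Xi|$. Equation (10) gives $\Psi\gtrsim\theta$.

Since $E=1+O(\theta)$, the specializations used in Step 3 show that every $\Theta_\iota$ tends to one and has argument $O(\Psi)$. Also $s^2=-\theta^2(1+O(\theta))$. By (13) and (16), every configuration satisfies
$$\operatorname{Re}P\sim-J_0^2,\qquad|\operatorname{Im}P|\lesssim J_0^2\Psi+o(J_0\theta)=o(J_0\Psi).$$

Choose the configuration and the $\Xi$ attaining $\Psi$. Put $X=-\operatorname{Im}P/\operatorname{Im}\Xi$, which is $o(J_0)$, and define
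$$J^2=-\operatorname{Re}P-X\operatorname{Re}(\Xi-1)\sim J_0^2,\qquad J'=X/J.$$
Then $J$ and $J'$ are real and tend to zero, and $P+J^2+JJ'(\Xi-1)=0$. This contradicts (9). ∎

## V. Discussions

### A. Which coalitions need idle agents

Theorem 2 gives the following exponents.

| Allocation of idle agents | $L$ | Exponent |
|---|---|---|
| none in two coalitions, any number elsewhere | $0$ | $2$ |
| none in one coalition, one in every other | $2$ | $6/5$ |
| one per coalition, $N\ge4$ | $2$ | $6/5$ |
| one per coalition, $N=3$ | $3$ | $8/7$ |
| one per coalition, $N=2$ | $4$ | $10/9$ |

For two coalitions, $L=2(m_1+m_2)$. Only the total matters, so either side can accelerate both while its opponent keeps its members and mixing weights.

If all $m_i=m$, then $L=2m+\lfloor2m/(N-1)\rfloor$. The second term is the gain from giving different coalitions different time scales. When $N\ge2m+2$, one coalition can dismiss all its idle agents without affecting the exponent. If a second does so, the exponent becomes 2.

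### B. Scope of the results

The exponent approaches the full-information value 1 as the numbers of idle agents grow. One could also reach order $\kappa$ by replacing (1) with a clocked protocol that floods the network between extragradient steps. The results here concern the stationary law (1), which has no inner loop.

The bounds are asymptotic for a fixed network and allocation. The threshold on $\kappa$ and the logarithmic factor have not been optimized, and no claim is made about moderate condition numbers. Sharing time scales uses the scalar decisions of [1]. The lower bound does not cover singleton coalitions, gains violating Assumption 3, or the subclass of jointly convex costs. Theorem 1 covers all three cases.

## VI. Conclusion

Idle agents leave a consistency-constrained game unchanged, but they lower the exponent of its NE seeking time. Under Assumptions 1–3, the best exponent depends only on their allocation, through the integer $L$. It remains open whether the logarithmic factor can be removed and what replaces $L$ for vector decisions.

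## Appendix

**Lemma 1.** For large $\kappa$, the design of Section III satisfies (5) and (6).

*Proof.* Drop the coalition index and let $x,\phi,g$ refer to original agents. Write $\zeta_r,\chi_r$ for the state and tracker of idle agent $r$. Define
$$F_l=\frac{\lambda_l}{s+\lambda_l},\quad U=p\sum_{r\le m}F_r,\quad V=p\sum_{r\le m}F_{m+r},\quad W=p^2\sum_{r\le m}F_rF_{m+r}.$$
On $|z|\ge e^{-\beta}$ we have $|F_l|\le2$, $|U|,|V|\le1/2$ and $|W|\le d/2$. Also $|sF_l|=\lambda_l|1-F_l|\lesssim A^{-2}$. By Parseval's identity and causality, these are gain bounds for $\|\cdot\|$.

Initial conditions enter as impulses through stable filters whose gains are polynomial in $\kappa$. They contribute terms $B$, which we omit in this proof.

*Elimination of the idle agents.* Their equations give
$$\chi_r=pF_{m+r}\phi_1/v_1,\qquad\lambda_r(\zeta_r-x_1)=-F_r(sx_1+h\chi_r).$$
With $\mathbf e_1$ the host's unit vector, it follows that
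$$\begin{aligned}
x&=z^{-1}(R^0x-h\phi)-\frac{\mathbf e_1}{u_1}\Big(UDx_1+\frac{hW}{v_1}z^{-1}\phi_1\Big),\\
\phi&=z^{-1}C^0\phi+Dg-\frac{\mathbf e_1}{v_1}VD\phi_1.
\end{aligned}\tag{17}$$
Put $\sigma=\mathbf 1^{\rm T}\phi$ and $\tilde\phi=\phi-v\sigma$. The conservation law $\sigma+\sum_r\chi_r=\mathbf 1^{\rm T}g$ gives
$$(1+V)\sigma=\mathbf 1^{\rm T}g-V\tilde\phi_1/v_1.\tag{18}$$
Multiplying the first line of (17) by $u^{\rm T}$ gives
$$(1+U)Dy=-z^{-1}\Big(h(d+W)\sigma+h\big(u^{\rm T}\tilde\phi+W\tilde\phi_1/v_1\big)+sU\tilde x_1\Big).\tag{19}$$

*Consensus errors.* In this paragraph, norms run over all coalitions. For an original agent $a$, the estimator satisfies
$$\xi^a-\mathbf 1x_a=-(I-z^{-1}\mathcal M_a)^{-1}\mathbf 1Dx_a.$$
So these estimation errors and $Dg$ have norms $\lesssim\|Dx\|$.

The fixed matrices $R^0-\mathbf 1u^{\rm T}$ and $C^0-v\mathbf 1^{\rm T}$ have spectral radius below one. Apply $I-v\mathbf 1^{\rm T}$ to the second line of (17) and use (18). Apply $I-\mathbf 1u^{\rm T}$ to the first line and use (19) to bound $hz^{-1}\sigma$. This gives
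$$\|\tilde\phi\|\lesssim\|Dx\|+A^{-2}\|\tilde\phi\|,\qquad\|\tilde x\|\lesssim\|Dy\|+\alpha\|\tilde\phi\|+A^{-2}\|\tilde x\|.$$
Since $\|Dx\|\lesssim\|Dy\|+\|\tilde x\|$, for large $\kappa$ the norms of $\tilde\phi$, $\tilde x$ and $Dx$ are all $\lesssim\|Dy\|$. Lipschitz continuity then gives
$$\|z^{-1}\mathbf 1^{\rm T}g_i-\mathcal Q_i(y)\|\lesssim\|Dy\|.$$

Eliminate $\sigma$ from (18) and (19). Because $A^{-2}/h\asymp K/A\to0$, we obtain
$$H\,Dy_i=hd\big(e_i'-\mathcal Q_i(y)\big),\qquad H=\frac{(1+U)(1+V)}{1+W/d},\qquad\|e'\|\lesssim\|Dy\|.$$

*Partial fractions.* Set $s=\lambda_l\eta$. The levels are distinct, so every $F_{l'}$ with $l'\ne l$ tends to 0 or 1. Hence, locally uniformly off a finite set,
$$H(\lambda_l\eta)\to c_l\,\frac{\eta+1+p'}{\eta+1+p''},$$
where $c_l>0$, $p'\ge p/(1+pm)$ and $0\le p''\le p^2/d<p'$. The limit has a simple pole with positive residue.

Integration over a small circle shows that $H$ has a pole near each of the $2m$ points $-\lambda_l(1+p'')$. It has at most $2m$ poles, so each is simple and real, with positive residue of order $\lambda_l$. As $H(\infty)=1$,
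$$H=1+\sum_lp_l\tilde F_l,\qquad\tilde F_l=\frac{\tilde\lambda_l}{s+\tilde\lambda_l},\qquad p_l\asymp1,\quad\tilde\lambda_l\asymp\lambda_l.$$
Replacing $\tilde F_l$ by $z\tilde F_l$ changes $e'$ by a signal of norm $\lesssim(K/A)\|Dy\|$. Taking $r_{il}=z\tilde F_ly_i$ and $\nu_{il}=\tilde\lambda_l/(1-\tilde\lambda_l)$ gives (5) and (6). ∎

**Lemma 2.** For large $\kappa$, every solution of (5) that vanishes for $k<0$ satisfies
$$\|Dy\|\lesssim(\log\kappa)^{-1/8}\big(\|Dy\|+\|e\|\big),\qquad\|y\|\lesssim\kappa\|e\|.$$

*Proof.* Put $Y=\|Dy\|+\|e\|$. For an integer $1\le\Delta\le2K\kappa$, define
$$w=w^{(\Delta)}=D_\Delta y/\Delta,\qquad q_{il}=D_\Delta r_{il}/\Delta.$$
Since $\beta\Delta\le1$, delays by at most $\Delta$ have bounded gain. Therefore
$$\|w\|\lesssim Y,\qquad\Delta\|Dw\|\lesssim Y.\tag{20}$$
Also $\|q_{il}\|\le2\|w_i\|$, because $\beta\le\nu_{il}/4$.

*Energy balance.* Consider
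$$\mathcal W=\sum_i\frac{\alpha}{h_id_i}\Big(w_i^2+\sum_lp_{il}q_{il}^2\Big).$$
Apply $D_\Delta/\Delta$ to (5), multiply by $2\alpha w_i/(h_id_i)$, and sum over $i$. Use the scalar identities
$$2w\,Dw=D(w^2)+(Dw)^2,\qquad2w\,Dq=D(q^2)+(Dq)^2+2\nu(w-q)^2,$$
together with strong monotonicity at $y(k)$ and $y(k-\Delta)$. The result is
$$D\mathcal W+\mathcal D=\frac{2\alpha}\Delta w^{\rm T}D_\Delta e,\qquad\mathcal D\gtrsim|Dw|^2+\sum_{i,l}\lambda_{il}(w_i-q_{il})^2+\alpha\mu|w|^2.$$
Summation by parts gives $\sum_{k\le k_0}e^{2\beta k}D\mathcal W(k)\ge-O(\beta)\|w\|^2$. This term is absorbed by $[\mathcal D]$ when the constant in $\beta=c\alpha\mu$ is small. We obtain a bound on $[\mathcal D]$, and the balance itself then bounds $[D\mathcal W]$:
$$[\mathcal D]+[D\mathcal W]\lesssim\alpha Y^2/\Delta.\tag{21}$$
The same calculation with $(y,r)$ in place of $(w,q)$ gives $\mu\|y\|^2\lesssim\|y\|\,\|e\|$, which is the second assertion.

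*All coordinates but one vary slowly.* Call a signal $f$ *slow* if $\|D_jf\|\lesssim K^{-1/2}Y$ for all $1\le j\le\Delta$. Note that $\|D_jf\|\lesssim\Delta\|Df\|$. By (21),
$$\Delta^2\|Dw\|^2\lesssim\alpha\Delta Y^2,\qquad\|w_i-q_{il}\|^2\lesssim\frac{\alpha Y^2}{\lambda_{il}\Delta},\qquad\Delta^2\|Dq_{il}\|^2\lesssim\alpha\lambda_{il}\Delta Y^2.$$
Since $\alpha A=1/K$, there are three consequences.

- If $\Delta\le A$, every $w_i$ is slow.
- If $\lambda_{il}\Delta\le A$, then $q_{il}$ is slow.
- If $\lambda_{il}\Delta\ge1/A$, then $\|w_i-q_{il}\|\lesssim K^{-1/2}Y$.

If $A<\Delta\le K\kappa=A^{2L+1}$, some integer $\ell\in\{1,\dots,L\}$ has $A^{-2\ell}\Delta\in[1/A,A]$. Every coalition with that level has a slow $w_i$. Thus, for each $\Delta\le K\kappa$, at most one coordinate remains to be treated.

*The remaining coordinate.* Call it $w_i$. Every other signal in $\mathcal W$ is either slow or within $O(K^{-1/2}Y)$ of $w_i$ in norm. A slow signal $f$ with $\|f\|\lesssim Y$ has $[D_j(f^2)]\lesssim K^{-1/2}Y^2$, by the Cauchy–Schwarz inequality. By (21), $[D_j\mathcal W]\lesssim\alpha Y^2$ for $j\le\Delta$.

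All coefficients in $\mathcal W$ are positive and of order one. It follows that $[D_j(w_i^2)]\lesssim K^{-1/2}Y^2$. Since $(|a|-|b|)^2\le|a^2-b^2|$,
$$\big\|D_j|w_i|\big\|\lesssim K^{-1/4}Y\qquad(j\le\Delta).\tag{22}$$

To remove the absolute value, put
$$M(k)=\max_{j\le\Delta}\big|D_j|w_i|(k)\big|,\qquad S(k)^2=\sum_{j=0}^{\Delta-1}|Dw_i(k-j)|^2.$$
Telescoping the squares in $j$ gives
$$M(k)^2\le2S(k)\Big(\sum_{j=1}^\Delta\big(D_j|w_i|(k)\big)^2\Big)^{1/2}.$$
By (20) and (22),
$$\|M\|^2\lesssim\Delta\|Dw\|\,K^{-1/4}Y\lesssim K^{-1/4}Y^2.$$
By (21), $\|S\|^2\lesssim\Delta\|Dw\|^2\lesssim\alpha Y^2$.

If $w_i(k)w_i(k-\Delta)\ge0$, then $|D_\Delta w_i(k)|\le M(k)$. Otherwise the sequence changes sign, so $|w_i(k')|\le|Dw_i(k')|\le S(k)$ for some $k'\in(k-\Delta,k]$. In either case,
$$|D_\Delta w_i(k)|\le3M(k)+2S(k).$$
Together with the slow coordinates, this proves
$$\|D_\Delta w^{(\Delta)}\|\lesssim K^{-1/8}Y\qquad(\Delta\le K\kappa).\tag{23}$$

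*Summation over scales.* We have $w^{(1)}=Dy$ and $w^{(\Delta)}-w^{(2\Delta)}=\frac12D_\Delta w^{(\Delta)}$. For the first power of two $\Delta>K\kappa$, (21) gives $\|w^{(\Delta)}\|^2\lesssim Y^2/K$. Summing (23) over the smaller powers of two yields
$$\|Dy\|\lesssim K^{-1/8}(\log\kappa)Y=(\log\kappa)^{-1/8}Y.\qquad∎$$

**Lemma 3.** For any design and any coalition $i$, there are real rational functions $\omega_{ab}$ satisfying (7). They are positive for $z>1$, are bounded at infinity, and have a common denominator of degree $2m_i$.

*Proof.* Here let $u,v$ be positive Perron vectors of the full matrices, so that $u^{\rm T}R=u^{\rm T}$ and $Cv=v$. Use subscripts $o$ and $e$ for original and idle agents. Define
$$\begin{aligned}
\bar u^{\rm T}&=u_o^{\rm T}+u_e^{\rm T}(zI-R_{ee})^{-1}R_{eo},&\pi^{\rm T}&=\big(u_o^{\rm T},\ u_o^{\rm T}R_{oe}(zI-R_{ee})^{-1}\big),\\
\bar v&=v_o+C_{oe}(zI-C_{ee})^{-1}v_e,&\rho&=\big(v_o;\ (zI-C_{ee})^{-1}C_{eo}v_o\big).
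\end{aligned}$$
The idle block of $u^{\rm T}(zI-R)=su^{\rm T}$ gives
$$\pi^{\rm T}=u^{\rm T}-s\big(0,\ u_e^{\rm T}(zI-R_{ee})^{-1}\big).$$
Hence $\pi^{\rm T}(zI-R)=s(\bar u^{\rm T},0)$. In the same way, $(zI-C)\rho=s(\bar v;0)$. Therefore
$$s\sum_{a,b}\bar u_aG_{ab}\bar v_b=h_i\pi^{\rm T}\rho.$$
Set $\omega_{ab}=\bar u_a\bar v_b/(h_i\pi^{\rm T}\rho)$. The resolvents are nonnegative for $z>1$, which gives positivity.

Finally, multiply the numerator and denominator by $\det(zI-R_{ee})\det(zI-C_{ee})$. Both become polynomials of degree $2m_i$, with leading coefficients $u_av_b$ and $h_iu_o^{\rm T}v_o$. The denominator does not depend on $a,b$. ∎

## References

[1] J. Zhou, Y. Lv, G. Wen, J. Lü and D. Zheng, "Distributed Nash equilibrium seeking in consistency-constrained multi-coalition games," arXiv:2106.10513.

[2] S. Pu, W. Shi, J. Xu and A. Nedić, "Push–pull gradient methods for distributed optimization in networks," *IEEE Trans. Autom. Control*, vol. 66, 2021.

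[3] M. Meng and X. Li, "On the linear convergence of distributed Nash equilibrium seeking for multi-cluster games under partial-decision information," arXiv:2005.06923.

[4] J. Zimmermann, T. Tatarenko, V. Willert and J. Adamy, "Gradient-tracking over directed graphs for solving leaderless multi-cluster games," arXiv:2102.09406.

[5] Y. Pang and G. Hu, "Distributed Nash equilibrium seeking in N-cluster games with fully uncoordinated constant step-sizes," arXiv:2012.11347.

[6] T. Tatarenko and A. Nedić, "Fast distributed Nash equilibrium seeking in monotone games," arXiv:2507.11703.

[7] G. Zhang, X. Bao, L. Lessard and R. Grosse, "A unified analysis of first-order methods for smooth games via integral quadratic constraints," arXiv:2009.11359.

[8] D. Gadjov and L. Pavel, "On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-information," arXiv:2104.11096.

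[9] J. S. Shamma and G. Arslan, "Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[10] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[11] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, 1964.
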